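# Equilibrium Selection and Liquidity Imbalance in a One-Tick Order Book with Time Priority

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an order book in which each arriving trader either joins the queue on her own side or trades against the opposite queue. Quotes are fixed. Orders have unit size, are served by time priority and cannot be cancelled. A dealer absorbs market orders that find an empty queue and passes them on to later limit orders. Patience is heterogeneous and at most of order $N$, and a positive share of each side never waits.

The mean field limit of this game can have several steady states at the same queue imbalance. We prove that all equilibria of the stochastic game, Markovian or not, nevertheless agree up to a shift of $O(\sqrt N)$ lots. If buyers and sellers arrive at equal rates and fewer than half of all traders never wait, all equilibria have the same limit as $N\to\infty$. In this limit the order flow is a monotone function of a Brownian imbalance. For symmetric markets we compute the equilibrium with one class of patient investors, outside a thin strip of states, and exhibit a phase transition as patience becomes more dispersed. We also give conditions under which High Frequency Traders reduce the price distortion while raising the costs of Institutional Investors.

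## 1 Introduction

On many electronic markets the spread is almost always one tick. A trader then has two choices: pay the spread, or queue. The value of queueing depends on how many traders of the other side will pay the spread, and they face the same problem in reverse.

Lachapelle, Lasry, Lehalle and Lions [LLLL] formulated this feedback as a Mean Field Game (MFG) in which each player takes one irreversible decision on arrival. Their work raises three questions.

- Their first order equations have several solutions, and numerically the second order terms pick one. Is there a selection theorem?
- Their simulations show regimes in which one side supplies most of the liquidity, which they call *liquidity calls for liquidity*. Must such regimes occur?
- In their simulations High Frequency Traders (HFT) remove these regimes and keep the gains. Can this be proved?

They use pro-rata matching to keep the dimension low. We answer the three questions for time priority, the rule of most exchanges, in the fixed-quote model of Section 3. Their pro-rata model with price impact is not covered by our results.

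The one-tick book with time priority goes back to Parlour [P], who works with a finite horizon and shows that decisions depend on both queues. With an infinite horizon, [FKK] rule out queueing at a price, [R] allows free cancellation, and [GPR] compute equilibria numerically. Large [L] deduces welfare from the long-run balance of limit and market orders, without solving the traders' forecasting problem. That balance reappears in our steady states. We know of no earlier uniqueness or limit theorem for an infinite-horizon book in which both sides queue strategically and irreversibly.

Our starting point is that no trader can influence the difference between the two queues. This difference is a random walk, and it acts as an exogenous shock. Moreover, time priority makes the game order preserving in *cumulative* order flows. Together these facts let us compare any two equilibria, and even equilibria of markets of different sizes.

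Section 2 recalls what is known about selection. Section 3 presents the model and Section 4 its steady states. Section 5 states the comparison and selection theorems, and Section 6 applies them. The longer proofs are in the Appendix.

## 2 Equilibrium selection: a short background

Without a condition such as the monotonicity of [LL], an MFG may have many equilibria. One then asks which are limits of exact equilibria of the underlying stochastic games. Answers are known for two-state and linear-quadratic examples [CDFP, DF], for finite-state potential games with vanishing common noise [CD], and for submodular potential games at generic initial data [DJS]. The last paper also uses a comparison up to a small shift, between the game and an associated control problem. We use no potential and add no noise.

Our method descends from the contagion argument of Frankel and Pauzner [FP] and Burdzy, Frankel and Pauzner [BFP], which is related to the sliding method [BN]. They translate one equilibrium along an exogenous fundamental until it touches another. Here three things are different. The shock is the arrival process of the players themselves. Players on the same side congest each other. Finally, the translation is discrete, and each step has a cost that we bound by coupling.

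## 3 Model

**Traders.** The ask and the bid are fixed at $P\pm\psi/2$. Sellers and buyers arrive according to independent Poisson processes $n^a,n^b$ of rates $\lambda_a,\lambda_b>0$. Each trades one lot. She either *joins* her own queue, irreversibly, or *takes*, that is, sends a market order.

Joining gains $\psi$ and costs $c$ per unit of waiting time. Write $\psi/c=N\theta$, where $N\ge1$ is a scale parameter and $\theta$ is the trader's *type*. Types are independent, with laws $F_a$ for sellers and $F_b$ for buyers, supported in $[0,\bar\theta]$. These laws have atoms $\varepsilon_a,\varepsilon_b\in(0,1)$ at $0$. Type $0$ always takes, like the traders without a smart order router in [LLLL]. We call the other types *patient*. Put
$$\lambda=\max(\lambda_a,\lambda_b),\qquad \mu=\min(\varepsilon_a\lambda_a,\varepsilon_b\lambda_b).$$

**Matching.** Each queue is served in order of arrival. A market order that finds an empty queue is executed at the quote by a dealer, who passes the trade on to the next limit order entering that queue. We record the dealer's pending lots as a negative queue size. This convention makes the matching rule translation invariant, which the proofs use.

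Let $S_t$ and $B_t$ count the market sell and buy orders in $(0,t]$. Starting from $(x,y)\in\mathbb Z^2$, the ask and bid queues are
$$X_t=x+n^a_t-S_t-B_t,\qquad Y_t=y+n^b_t-S_t-B_t. \tag{1}$$
Thus the *imbalance* $D_t=X_t-Y_t=D_0+n^a_t-n^b_t$ does not depend on the strategies. The last order of the initial ask queue is executed at
$$\sigma=\inf\{t\ge0:B_t\ge x\}.$$

**Equilibrium.** A strategy gives the probability of joining as a measurable function of the type and of the history of arrival times, sides and actions. A profile is an *equilibrium* if, after every history, a patient trader joins when her expected wait is below $N\theta$ and takes when it is above. Every continuation of an equilibrium is an equilibrium from the current state.

Let $\mathcal U(x,y)$ be the set of values of $\mathbb E\sigma$ over all equilibria from $(x,y)$. Define $\mathcal V(x,y)$ likewise for the bid. The intensities of $S$ and $B$ lie in $[\mu,\lambda]$, so
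$$x^+/\lambda\le U\le x^+/\mu\qquad\text{for } U\in\mathcal U(x,y). \tag{2}$$
For $x\ge1$ we have $\sigma\le\gamma_x$, where $\gamma_x$ is the arrival time of the $x$-th buyer of type $0$. Its mean is at most $x/\mu$ and its standard deviation is at most $\sqrt x/\mu$. By (2), $X_t\le\max(X_0,\lambda\bar\theta N)$. The same facts hold for the bid.

Write $U_t\in\mathcal U(X_t+1,Y_t)$ and $V_t\in\mathcal V(X_t,Y_t+1)$ for the expected waits offered to newcomers. Write $\pi^a_t,\pi^b_t$ for their probabilities of joining, averaged over types. In equilibrium $\pi^a_t\in G_a(U_t/N)$ and $\pi^b_t\in G_b(V_t/N)$, where
$$G_i(w)=\big[F_i(\theta>w),\;F_i(\theta\ge w,\ \theta>0)\big].$$

**Proposition 3.1.** *A stationary Markov equilibrium exists.*

*Proof.* Markov joining probabilities form the compact convex set $([0,1-\varepsilon_a]\times[0,1-\varepsilon_b])^{\mathbb Z^2}$. Expected waits are continuous for the product topology, by dominated convergence, because $\sigma\le\gamma_x$ and only finitely many traders arrive before $\gamma_x$. The best response correspondence, a product of intervals $G_i$, therefore has a closed graph and nonempty convex values. The Fan–Glicksberg theorem gives a fixed point. ∎

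## 4 Price formation in the mean field limit

Call the market *balanced* if $\lambda_a=\lambda_b=1$ and $\varepsilon_a+\varepsilon_b<1$. Call it *symmetric* if in addition $F_a=F_b$. In this section the market is balanced, and we divide queues and times by $N$. The noise disappears and the imbalance is frozen at a value $d$.

### 4.1 Steady states

If a fraction $p$ of the sellers join, constant queues require a fraction $1-p$ of the buyers to join. Little's law then relates the queues $\xi,\eta$ to the waits $u,v$.

**Definition 4.1.** A *steady state* with imbalance $d=\xi-\eta$ is a tuple $(p,\xi,\eta,u,v)$ with $u,v\ge0$ and
$$p\in G_a(u),\qquad 1-p\in G_b(v),\qquad \xi^+=pu,\qquad \eta^+=(1-p)v.$$

Necessarily $\varepsilon_b\le p\le1-\varepsilon_a$. A share $p$ of the market orders are buys, so the mean price of market orders is $P+\psi(p-\frac12)$.

### 4.2 Multiplicity

Take one class of patient investors:
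$$F_a=F_b=\varepsilon\delta_0+(1-\varepsilon)\delta_1,\qquad 0<\varepsilon<\tfrac12. \tag{3}$$
For every $|d|<1-2\varepsilon$ there are three steady states.

| Regime | $p$ | $\xi$ | $\eta$ |
|---|---|---|---|
| All patient buyers join | $\varepsilon$ | $\varepsilon$ | $\varepsilon-d$ |
| All patient sellers join | $1-\varepsilon$ | $\varepsilon+d$ | $\varepsilon$ |
| Both sides mix | $(1+d)/2$ | $(1+d)/2$ | $(1-d)/2$ |

Each is self-fulfilling. For instance, when buyers mostly queue, the ask is slow. Sellers then mostly take, which makes the bid fast. The limit game allows a separate choice of regime at each $d$.

## 5 Equilibrium analysis

### 5.1 Comparing any two equilibria

For states $z=(x,y)$ and $z'=(x',y')$, put
$$\Delta_a=x'-x,\qquad \Delta_b=y-y',\qquad \Delta=\Delta_a+\Delta_b.$$
So $\Delta$ is the difference of the imbalances. We say that *sellers are ordered* at $(z,z')$ if no type of seller can join at $z'$ and take at $z$. Here "can" means with positive probability, and the equilibria and histories at $z$ and $z'$ may be different. *Buyers are ordered* if no type of buyer can join at $z$ and take at $z'$.

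**Theorem 5.1 (Comparison).** *In the model of Section 3 there is a constant $K$, independent of $N$, with the following property. Let $k=\lceil K\sqrt N\rceil$ and $\Delta\ge2k$.*

*(i) Sellers are ordered if $\Delta_a\ge k$, and buyers are ordered if $\Delta_b\ge k$.*

*(ii) Drive any two equilibria from $z$ and $z'$ by the same arrivals and types. Then almost surely, for all $t$,*
$$S_t-S'_t\le(k-\Delta_a)^+,\qquad B'_t-B_t\le(k-\Delta_b)^+.$$

*(iii) Let $g=\min(\Delta_a,\Delta-k)$, $U\in\mathcal U(z)$ and $U'\in\mathcal U(z')$. Then $U'-U\ge-g^-/\mu$. If $g,x\ge0$, then $U'-U\ge g/\lambda$. The same bounds hold for $V-V'$, with $\Delta_b$ and $y'$ in place of $\Delta_a$ and $x$.*

See Section A.1 for the proof. Waits are of order $N$, so the following is a quantitative form of uniqueness.

**Corollary 5.2.** *For fixed $M\ge1$, the average of $\operatorname{diam}\mathcal U(z)+\operatorname{diam}\mathcal V(z)$ over the box $|x|,|y|\le MN$ is $O(\sqrt N)$.*

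*Proof.* By (iii), $\sup\mathcal U(z)\le\inf\mathcal U(z+(k,-k))$. Subtract $\inf\mathcal U(z)$ and sum over the box. The sum telescopes, leaving $O(kN)$ terms of size $O(N)$. The same holds for $\mathcal V$. ∎

### 5.2 The selected limit

**Theorem 5.3 (Selection).** *Suppose the market is balanced. There are functions $u^*,v^*$ on $\mathbb R^2$, a nonincreasing function $p^*$ on $\mathbb R$ and a countable set $E$, depending only on $F_a$ and $F_b$, with the following properties.*

*(i) If $z_N/N\to(\xi,\eta)$ and $d=\xi-\eta\notin E$, then the sets $\mathcal U(z_N)/N$ and $\mathcal V(z_N)/N$ shrink to the points $u^*(\xi,d)$ and $v^*(\eta,d)$.*

*(ii) For $d\notin E$ there is a steady state with imbalance $d$ and $p=p^*(d)$. In a symmetric market $p^*(-d)=1-p^*(d)$ for $d\notin E$, and so $p^*\le\frac12$ on $(0,\infty)$.*

*(iii) Take any equilibria from states $z_N$ with $z_N/N\to(\xi_0,\eta_0)$. Let $\zeta_t=\xi_0-\eta_0+\sqrt2\,W_t$, with $W$ a standard Brownian motion. Then, in law and locally uniformly in $t$,*
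$$\Big(\frac{D_{N^2t}}N,\frac{B_{N^2t}}{N^2},\frac{S_{N^2t}}{N^2}\Big)\Longrightarrow\Big(\zeta_t,\int_0^tp^*(\zeta_s)\,ds,\int_0^t\big(1-p^*(\zeta_s)\big)ds\Big).$$
*Let $\Gamma$ be the set of $(\xi,\eta,u,v)$ that form a steady state with $p=p^*(\xi-\eta)$. Then for every $T$,*
$$\mathbb E\int_0^T1\wedge\operatorname{dist}\big(N^{-1}(X,Y,U,V)_{N^2t},\,\Gamma\big)\,dt\longrightarrow0.$$

See Section A.2 for the proof. In a symmetric market the rule is that *the longer queue is never the faster one*. This determines $p^*(d)$ at each $d>0$ outside $E$ where only one value $p\le\frac12$ occurs in a steady state. Order flows that depend on the queue sizes are an input of statistical models such as [HLR]. Here they are an output of the game.

## 6 Applications

All markets in this section are symmetric.

### 6.1 Markets with one class of Institutional Investors

Under (3) the equilibrium can be identified before passing to the limit.

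**Theorem 6.1.** *Assume (3). There is $K'$ such that the following holds for all large $N$, in every equilibrium, at every state with $x-y\ge K'\sqrt{N\log N}$.*

- *A patient seller joins if $x<\varepsilon N-1$ and takes if $x\ge\varepsilon N$.*
- *A patient buyer joins if $y\le N-K'\sqrt{N\log N}$ and takes if $y\ge N$.*

*The roles are exchanged when $y-x\ge K'\sqrt{N\log N}$.*

See Section A.3 for the proof. The side with the longer queue behaves as if only type $0$ would ever trade with it. This is the break-even condition behind the first order boundary $M_0$ of [LLLL].

Under (3), the only steady state with $d>0$ and $p\le\frac12$ has $p=\varepsilon$. So $p^*$ jumps from $1-\varepsilon$ to $\varepsilon$ at $d=0$, and liquidity calls for liquidity in every equilibrium. Theorem 5.3 and Lévy's arcsine law show that the resulting price distortion does not average out.

**Corollary 6.2.** *Assume (3) and $z_N/N\to(\xi_0,\xi_0)$. For each $t>0$, the mean price of market orders during $[0,N^2t]$ converges in law to $P+\psi(1-2\varepsilon)(\frac12-A)$, where $A$ has the arcsine law on $[0,1]$.*

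### 6.2 Dispersed patience: a phase transition

Suppose the law of types has an atom $\varepsilon<\frac12$ at $0$ and otherwise a density $f$, continuous and positive on $[\theta_0,\bar\theta]$ and zero elsewhere. For $p\in[\varepsilon,1-\varepsilon]$ let $w(p)\in[\theta_0,\bar\theta]$ be the type exceeded with probability $p$. Put $R(p)=p\,w(p)$, and let $m=w(\frac12)$ be the median.

**Proposition 6.3.** *If $2mf(m)>1$, then $p^*$ jumps at $0$. If $R(p)>R(1-p)$ on $[\varepsilon,\frac12)$, then $p^*$ is continuous at $0$. If $f$ is constant on $[\theta_0,\bar\theta]$, then for $d>0$*
$$p^*(d)=\begin{cases}\varepsilon&\text{if }\theta_0\ge\varepsilon\bar\theta,\\[2pt]\max\Big(\varepsilon,\ \dfrac12-\dfrac{(1-\varepsilon)d}{2(\varepsilon\bar\theta-\theta_0)}\Big)&\text{if }\theta_0<\varepsilon\bar\theta.\end{cases}$$

*Proof.* A steady state with $\varepsilon<p\le\frac12$ has $d=R(p)-R(1-p)$. One with $p=\varepsilon$ has $d\ge R(\varepsilon)-R(1-\varepsilon)$.

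In the first case $R'(\frac12)=m-1/(2f(m))>0$. Values $p\le\frac12$ near $\frac12$ then give $d\le0$, so $p^*(0+)<\frac12$. In the second case, values of $p$ bounded away from $\frac12$ give $d$ bounded away from $0$. In the third case $R(p)-R(1-p)=(1-2p)(\varepsilon\bar\theta-\theta_0)/(1-\varepsilon)$. Conclude by Theorem 5.3(ii) and the monotonicity of $p^*$. ∎

### 6.3 Adding High Frequency Traders

Relative to $P$, a patient trader of type $\theta$ who is offered the wait $Nw$ has expected cost $\psi(\min(1,w/\theta)-\frac12)$. The largest possible cost is $\psi/2$.

Let Institutional Investors have the law $F_0=\varepsilon_0\delta_0+(1-\varepsilon_0)\delta_{\theta_1}$, with $0<\varepsilon_0<\frac12$. When they are alone and $d\ne0$, the mean price is at distance $\psi(\frac12-\varepsilon_0)$ from $P$. Patient investors on the short side have the rescaled wait $(\varepsilon_0\theta_1-|d|)^+/(1-\varepsilon_0)<\theta_1$, so they pay less than $\psi/2$.

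Now let a share $\omega$ of the orders come from HFT of type $\theta_2$. Normalizing the total arrival rate only changes $N$. The law of types is $(1-\omega)F_0+\omega\delta_{\theta_2}$, with atom $\varepsilon=(1-\omega)\varepsilon_0$ at $0$.

**Proposition 6.4.** *Assume $\varepsilon_0<\omega<1-\varepsilon_0$ and $d_1:=\varepsilon\theta_2-(1-\varepsilon)\theta_1>0$. In every selected steady state with $0<|d|<d_1$:*

- *the distance from the mean price to $P$ falls to $\psi|\omega-\frac12|$;*
- *every Institutional Investor bears the largest cost $\psi/2$;*
- *HFT on the short side bear a strictly smaller cost.*

*Proof.* Let $0<d<d_1$, so $p\le\frac12$, and put $q=\min(\omega,1-\omega)$. If $p<q$, then $u=\theta_2$ and $v\le\theta_1$, so $d\ge p\theta_2-(1-p)\theta_1\ge d_1$. If $p>q$, then $u=v>0$, so $d=(2p-1)u\le0$. Hence $p=q$. Both $p$ and $1-p$ are then below $1-\varepsilon$, which forces $u,v\ge\theta_1$. Finally $(1-p)v<pu\le p\theta_2$ gives $v<\theta_2$. ∎

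This is the pattern reported in [LLLL]. It needs HFT to be more patient than the other investors. If $\theta_2=\theta_1$ we are back in Section 6.1 with $\varepsilon<\varepsilon_0$, and the distortion increases. Crowding out through speed rather than patience is studied in [LWY].

## 7 Conclusion

In a balanced market with time priority, the randomness of arrivals removes the indeterminacy of the mean field order book. Whether the selected order flow jumps at zero imbalance is decided by the distribution of patience.

Two questions remain open. The first is a formula for $p^*$ in the cases where monotonicity and symmetry do not identify it. The second is the extension to price impact, to other rules at an empty queue, and to pro-rata matching, where later orders dilute earlier ones and Step 2 below fails.

## A Proofs

Statements about buyers follow from those about sellers by exchanging the two sides and the two books being compared. Constants $C$ do not depend on $N$ or on the equilibria.

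### A.1 Proof of Theorem 5.1

Let $H_j$ be assertion (i), for all pairs with $\Delta\ge2j$, with the integer $j$ in place of $k$.

Sellers are automatically ordered if $x<0$, since all patient sellers then join at $z$. They are also ordered if $x'\ge\lambda\bar\theta N$, since by (2) none joins at $z'$. Hence $H_j$ holds for $j\ge\lambda\bar\theta N$. We lower $j$ one unit at a time.

**Step 1: from actions to flows.** Assume $H_j$ and $\Delta\ge2j$, and use common arrivals and types. The difference of the imbalances is then constant. Put
$$s=S-S',\quad b=B'-B,\quad \alpha=(j-\Delta_a)^+,\quad \beta=(j-\Delta_b)^+.$$
By (1),
$$X'-X=\Delta_a+s-b,\qquad Y-Y'=\Delta_b-s+b.$$
Since $\Delta\ge2j$, we have $\Delta_a+\alpha-\beta\ge j$ and $\Delta_b+\beta-\alpha\ge j$.

Consider the first violation of the bounds $s\le\alpha$, $b\le\beta$. If $s$ jumps from $\alpha$ to $\alpha+1$, then $X'-X\ge j$ just before. The arriving seller has taken in the first book and joined in the second, contrary to $H_j$. A jump of $b$ is excluded in the same way. So $H_j$ implies (ii) with $j$ in place of $k$.

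**Step 2: from flows to waits.** Let $x,x'\ge0$. Take any coupling in which both arrival streams, with their types, are Poisson in a common filtration $(\mathcal F_t)$. Put $\rho=\sigma\wedge\sigma'$ and
$$Q=(x'-B'_\rho)-(x-B_\rho)=\Delta_a-b_\rho.$$
Both brackets are nonnegative and one of them vanishes. The intensities of $B$ and $B'$ lie in $[\mu,\lambda]$, so
$$\mathbb E[\sigma'-\sigma\mid\mathcal F_\rho]\ge Q^+/\lambda-Q^-/\mu. \tag{4}$$
The right side is a nondecreasing, $1/\mu$-Lipschitz function of $Q$.

**Step 3: sliding.** Assume $H_j$ with $j\ge2$, and let $\Delta\ge2j-2$ and $\Delta_a\ge j-1$. We must show that sellers are ordered. Add the arriving seller to both ask queues, and call the new states $z,z'$ again. Outside the automatic cases, $1\le x\le\lambda\bar\theta N$. It suffices to prove $U'>U$ for any two equilibria from these states, since no type can then satisfy $U'\le N\theta\le U$.

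Run the two books with *independent* arrivals until the first time $\tau$ at which $D'-D\ge2j$. Use common arrivals and types afterwards. Let $\ell_t$ count the arrivals to both books in $(0,t\wedge\tau]$.

For $t\le\tau$ we have $b_t\le\ell_t$. Also $Y_\tau-Y'_\tau\ge\Delta_b-\ell_\tau$. Step 1, applied to the continuations at $\tau$, therefore gives
$$b_t\le(j-\Delta_b)^++2\ell_t\qquad\text{for all }t.$$
Hence $Q\ge\min(\Delta_a,\Delta-j)-2\ell_\rho\ge j-2-2\ell_\rho$. By (4),
$$U'-U\ge\frac{j-2}\lambda-\frac2\mu\,\mathbb E\ell_\rho.$$

Before $\tau$, the process $D'-D$ is a symmetric simple random walk in continuous time, even if $\lambda_a\ne\lambda_b$. It has at most two steps to climb, so $\mathbb P(\tau>t)\le C/\sqrt t$. Since $\rho\le\gamma_x$,
$$\mathbb E\ell_\rho\le4\lambda\,\mathbb E[\tau\wedge\gamma_x]\le4\lambda\big(\mathbb E[\tau\wedge\mathbb E\gamma_x]+\mathbb E|\gamma_x-\mathbb E\gamma_x|\big)\le C\sqrt N.$$
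So $U'>U$ whenever $j>K\sqrt N$, for a suitable $K$. For such $j$, $H_j$ implies $H_{j-1}$. This proves (i), and Step 1 gives (ii).

For (iii), use common arrivals. If $x,x'\ge0$, then (ii) gives $Q\ge g$, and (4) applies. If $x<0$, then $U=0\le U'$. If $x'<0\le x$, then $U\le x/\mu\le g^-/\mu$. ∎

### A.2 Proof of Theorem 5.3

**Step 1: compactness.** Define
$$u_N(\xi,d)=\sup\Big\{\frac UN-\frac1\mu\Big(\frac xN-\xi\Big)^+ : U\in\mathcal U(x,y),\ x-y\le Nd\Big\}.$$
This function lies in $[0,\xi^+/\mu]$. It is nondecreasing in both variables and $1/\mu$-Lipschitz in $\xi$. By Theorem 5.1(iii), every $U\in\mathcal U(x,y)$ satisfies
$$u_N\Big(\frac xN,\frac{x-y-2k}N\Big)\le\frac UN\le u_N\Big(\frac xN,\frac{x-y}N\Big). \tag{5}$$
Define $v_N(\eta,d)$ in the same way, with the constraint $x-y\ge Nd$. It is nonincreasing in $d$.

By Helly's theorem and a diagonal argument, every sequence $N\to\infty$ has a subsequence along which $(u_N,v_N)$ converges pointwise to some $(u,v)$. Call $d$ a *continuity level* if $u(\xi,\cdot)$ and $v(\eta,\cdot)$ are continuous at $d$ for all $\xi,\eta$. By monotonicity and the Lipschitz bound, all but countably many $d$ are continuity levels. At those levels, (5) gives (i) along the subsequence.

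**Step 2: comparing markets of different sizes.** Let $(u,v)$ and $(u',v')$ be the limits along two subsequences. We show that they agree at common continuity levels.

Fix such a level $d_0$, a number $\kappa\in(0,1)$ and $M\ge\bar\theta$. Take $N$ in the first subsequence and $N'$ in the second. Write states of the two markets as $(\xi,\eta)=z/N$ and $(\xi',\eta')=z'/N'$, with imbalances $d,d'$. In this step $\Delta_a,\Delta_b,\Delta$ are computed from these rescaled coordinates. Ordering is defined as before. Put
$$\mathcal C(\chi)=\big\{d\le d_0,\ \ d'\ge d_0+\kappa,\ \ \sqrt{N'}\,d'-\sqrt N\,d\ge\chi\big\},$$
$$\chi_0=\sqrt{N'}(d_0+2\kappa)-\sqrt N(d_0-3M).$$
Let $H(\chi)$ state that on $\mathcal C(\chi)$ sellers are ordered when $\Delta_a\ge\Delta/3$, and buyers are ordered when $\Delta_b\ge\Delta/3$.

For sellers, only *critical* pairs need checking: those with $\Delta_a\ge\Delta/3$ and $0\le\xi<\xi'\le M$. A critical pair in $\mathcal C(\chi)$ has $\Delta\le3M$, hence $d\ge d_0-3M$, and hence
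$$\Delta\ge d'-d_0\ge2\kappa+(\chi-\chi_0)/\sqrt{N'}. \tag{6}$$
For large $\chi$ there are no critical pairs on either side, so $H(\chi)$ holds.

**Claim.** *There is $\iota>0$ such that, for all large $N,N'$ and all $\chi\ge\chi_0$, $H(\chi+\iota)$ implies the following. At each critical pair of $\mathcal C(\chi)$, the waits offered to an arriving seller satisfy $U'/N'>U/N$ in all equilibria. Likewise $V/N>V'/N'$ at the pairs critical for buyers. In particular $H(\chi)$ holds.*

*Proof of the Claim.* Fix a small $e>0$. By (5) and continuity at $d_0$, there is $e_1>0$ such that, for large $N$, raising $y$ until $d\le d_0-e_1$ changes $U/N$ by at most $e$. We make this change. The pair stays in $\mathcal C(\chi)$, and by (6)
$$d'\ge d_0+2\kappa,\qquad\Delta\ge2\kappa,\qquad\Delta_a\ge2\kappa/3.$$
Add the seller to both books. Divide times and counts by $N$ in the first market and by $N'$ in the second. Put $T=(M+1)/\mu+2$.

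The increments of $\sqrt N\,d_t$ and $\sqrt{N'}\,d'_t$ have laws that do not depend on the equilibria. By Donsker's theorem, each converges to a Brownian motion of variance $2$. Couple two such Brownian motions independently until the second exceeds the first by $2\iota$, and in parallel afterwards. For small $\iota$, this happens before time $e$ with probability at least $1-e/2$. By Skorokhod representation and gluing, we can construct the two plays so that their increments stay within $\iota/4$ of these motions on $[0,T]$, with probability $1-o(1)$.

For large $N,N'$ there is therefore an event $\Omega$ of probability at least $1-e$ on which:

- the pair of states lies in $\mathcal C(\chi+\iota)$ throughout $[e,T]$;
- in each market, $n^a,n^b,S,B$ stay within $e$ of their compensators on $[0,T]$;
- $\sigma\le T-1$.

The second property is Doob's inequality in each market's own filtration, so no common filtration is needed.

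Put $s_t=\int_0^t(\pi'^a-\pi^a)$ and $b_t=\int_0^t(\pi^b-\pi'^b)$. On $\Omega$,
$$\Delta_a(t)=\Delta_a+s_t-b_t+O(e),\qquad\Delta_b(t)=\Delta_b-s_t+b_t+O(e).$$
Let $\alpha=(\Delta/2-\Delta_a)^+$ and $\beta=(\Delta/2-\Delta_b)^+$. Suppose $t\in[e,T]$ and $s_t-\alpha\ge b_t-\beta$. Then
$$\Delta_a(t)\ge\Delta/2-O(e)\ge\Delta(t)/3.$$
So sellers are ordered, and $\pi'^a_t\le\pi^a_t$. Symmetrically, $\pi^b_t\le\pi'^b_t$ when $b_t-\beta\ge s_t-\alpha$. The Lipschitz function $\max(s_t-\alpha,b_t-\beta)$ is thus nonincreasing on $[e,T]$. It is at most $e$ on $[0,e]$. Hence $b_t\le\beta+e$ on $[0,T]$.

Since $\Delta_a-\beta=\min(\Delta_a,\Delta/2)\ge2\kappa/3$, we obtain on $\Omega$
$$B'_\sigma\le\xi+\beta+O(e)\le\xi'-2\kappa/3+O(e).$$
The compensator of $B'$ has slope at most $1$, so $\sigma'\ge\sigma+2\kappa/3-O(e)$ on $\Omega$. By Cauchy–Schwarz, $\mathbb E[\sigma;\Omega^c]\le C\sqrt e$, where $C$ depends only on $M$ and $\mu$. Therefore
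$$U'/N'-U/N\ge2\kappa/3-C\sqrt e,$$
which is positive for small $e$. For buyers the argument is the same, except that the initial change lowers $x$. This proves the Claim.

Descending in steps of $\iota$, we obtain the inequalities of the Claim on $\mathcal C(\chi_0)$. Now let $N\to\infty$ and $N'/N\to\infty$. For $0\le\xi<M-2$, choose states with $d\le d_0$ whose ask queues and imbalances tend to $(\xi,d_0)$ and $(\xi+2\kappa,d_0+3\kappa)$. They eventually form critical pairs of $\mathcal C(\chi_0)$. By (5),
$$u'(\xi+2\kappa,d_0+4\kappa)\ge u(\xi,d_0).$$
Let $\kappa\to0$ and $M\to\infty$. This gives $u'\ge u$ at level $d_0$, and likewise $v'\le v$. Exchanging the two subsequences gives equality.

Let $(u^*,v^*)$ be one subsequential limit. By monotonicity in $d$, every other limit agrees with it, and is continuous, at each of its continuity levels. This proves (i), with $E$ the set of remaining levels.

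**Step 3: the time scale $N$.** We first discard countably many further levels. For $d<d'$ outside $E$ and $0<\xi<\xi'$, Theorem 5.1(iii) gives $u^*(\xi',d')>u^*(\xi,d)$. So for each atom $\theta>0$ of $F_a$, the intervals $\{\xi:u^*(\xi,d)=\theta\}$ have disjoint interiors as $d$ varies. Add to $E$ the countably many $d$ for which one of them is nondegenerate. Do the same for buyers.

Fix $d\notin E$ and put
$$h(\xi)=G_a\big(u^*(\xi,d)\big)+G_b\big(v^*(\xi-d,d)\big)-1.$$
This map is interval-valued and upper semicontinuous. By the choice of $E$, $\max h(\xi')\le\min h(\xi)$ whenever $\xi<\xi'$. It equals $1-\varepsilon_a-\varepsilon_b>0$ for very negative $\xi$, and $-1$ for large $\xi$. Thus $Z(d)=\{\xi:0\in h(\xi)\}$ is a nonempty compact interval.

Start any equilibria from states with $z_N/N\to(\xi_0,\xi_0-d)$. The drift of $X$ is $\pi^a+\pi^b-1$. Over times of order $N$, the martingale part of $X$ and the variation of $D$ are of order $\sqrt N$. So $X_{Nt}/N$ is tight, and by (i) every limit solves $\dot\xi_t\in h(\xi_t)$.

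By monotonicity of $h$, the distance from $\xi_t$ to each point of $Z(d)$ is nonincreasing. Outside any neighbourhood of $Z(d)$ the speed is bounded below. Hence $\xi_t$ converges to the point $\xi_\infty$ of $Z(d)$ nearest to $\xi_0$, uniformly for bounded $\xi_0$. Put $\eta_\infty=\xi_\infty-d$, $u=u^*(\xi_\infty,d)$ and $v=v^*(\eta_\infty,d)$.

Let $p$ be a limit point of $\mathbb EB_{Nt}/(Nt)$ as $N\to\infty$ and then $t\to\infty$. The expected time average of $\pi^b$ tends to $1-p$. That of $\pi^a$ tends to $p$, because $\xi_t$ is bounded. Upper semicontinuity and convexity give $p\in G_a(u)$ and $1-p\in G_b(v)$.

The integral of $X^+$ is the total time spent by orders in the ask queue. The orders present at either end of the time interval have total expected remaining wait $O(N^2)$, uniformly in $t$, by (2) and the upper bound on $X$. Hence
$$\mathbb E\int_0^{Nt}X_s^+\,ds=\mathbb E\int_0^{Nt}\pi^a_sU_s\,ds+O(N^2).$$
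Dividing by $N^2t$ gives $\xi_\infty^+=pu$. Likewise $\eta_\infty^+=(1-p)v$. We have found a steady state.

The limit point $p$ is unique: it is $\xi_\infty^+/u$ if $u>0$, and $1-\varepsilon_a$ if $u=0$. Call it $p(d,\xi_\infty)$. Every point of $Z(d)$ occurs as some $\xi_\infty$. For $d<d'$ outside $E$, Theorem 5.1(ii) gives $\mathbb EB'_{Nt}\le\mathbb EB_{Nt}+O(N)$, uniformly in $t$. So every value of $p(d',\cdot)$ is at most every value of $p(d,\cdot)$.

After a further countable enlargement of $E$, the function $p(d,\cdot)$ is therefore a constant $p^*(d)$, nonincreasing in $d$. Extend $p^*$ monotonically to $\mathbb R$, add its discontinuities to $E$, and replace $E$ by $E\cup(-E)$. In a symmetric market the mirror image of an equilibrium is an equilibrium, so $p^*(-d)=1-p^*(d)$. This proves (ii).

**Step 4: the time scale $N^2$.** We first check that $X_t/N$ is bounded in probability, uniformly in $t\le N^2T$. It is bounded above, and $D$ is a random walk, so it suffices to bound $\max(X,Y)$ below. When both queues are negative all patient traders join, and each queue has drift $1-\varepsilon_a-\varepsilon_b>0$. For small $\nu>0$, the process $\Phi=\min(\exp(-\nu X),\exp(-\nu Y))$ thus has drift at most $C-\Phi/C$. This gives $\mathbb E\Phi_t\le\Phi_0+C^2$, which is enough.

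Fix $M$. Let $\mathrm{Err}_{N,L}(d)$ be the supremum of
$$\Big|\frac{\mathbb EB_{LN}}{LN}-p^*\Big(\frac{D_0}N\Big)\Big|+\frac1{LN}\,\mathbb E\int_0^{LN}1\wedge\operatorname{dist}\big(N^{-1}(X,Y,U,V)_t,\Gamma\big)\,dt$$
over all equilibria with $D_0=\lfloor Nd\rfloor$ and $|X_0|\le MN$. It is at most $2$.

For $d\notin E$, it tends to $0$ as $N\to\infty$ and then $L\to\infty$. For the second term this follows from the uniform convergence in Step 3. For the first, use Theorem 5.1(ii) to compare with plays started at levels just below and just above $d$, and use the continuity of $p^*$ at $d$. By the reverse Fatou lemma, $\int_{-M-1}^{M+1}\mathrm{Err}_{N,L}$ tends to $0$ in the same double limit.

Cut $[0,N^2T]$ into blocks of length $LN$. At the start of each block the continuation is an equilibrium. Since $\sup_j\mathbb P(D_t=j)\le C/\sqrt t$, the expected error, averaged over the blocks, is at most
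$$C_T\int_{-M-1}^{M+1}\mathrm{Err}_{N,L}\;+\;2\sup_{t\le N^2T}\mathbb P\big(|X_t|\vee|D_t|>MN\big)+o(1).$$
Letting $N$, $L$ and $M$ tend to infinity in this order proves the last assertion of (iii).

The block increments of $B$, minus their conditional means, sum to a martingale of variance $O(LN^3)=o(N^4)$. So $B_{N^2t}/N^2$ is asymptotic to the Riemann sum of $p^*(D/N)$ over the blocks. Brownian motion spends zero time in $E$. Donsker's theorem therefore gives the joint convergence of $D$ and $B$. The convergence of $S$ at fixed times follows from (1), and it is locally uniform because $S$ is nondecreasing. ∎

### A.3 Proof of Theorem 6.1

There are four kinds of arrivals: patient and type $0$ traders, on each side. Let $r=C\sqrt{N\log N}\ge k+2$. Let $\Omega$ be the event that each of the four counts, over every subinterval of $[0,2N/\varepsilon]$, is within $r$ of its mean. For $C$ and $N$ large, $\mathbb P(\Omega^c)\le N^{-4}$.

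On $\Omega$, the imbalance moves by at most $4r$ during $[0,2N/\varepsilon]$, and $\gamma_x\le2N/\varepsilon$ for $x\le N$. Also $\mathbb E[\gamma_x;\Omega^c]=O(1/N)$ for such $x$.

By (2), patient sellers join if $x<\varepsilon N-1$, and buyers take if $y\ge N$. We prove the other two assertions.

**The long side.** Among the states with imbalance at least $k$ at which a seller can join, choose $(\bar x,\bar y)$ with $\bar x$ maximal. Then $\varepsilon N-2\le\bar x<N$. By symmetry, a buyer can join at $z=(\bar y,\bar x)$. Theorem 5.1(i), applied with this $z$, gives
$$\text{patient buyers join whenever }D\ge k\text{ and }Y\le\bar x-k. \tag{7}$$

Suppose a seller joins at $(x,y)$, with $x\ge0$ and $x-y\ge5r$. On $\Omega$ we have $D>k$ throughout the period. Hence $X\le\bar x+1$, and $Y=X-D\le\bar x-k$. By (7), only buyers of type $0$ take. So the seller is executed exactly at $\gamma_{x+1}$ on $\Omega$, and
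$$N\ge U\ge(x+1)/\varepsilon-O(1/N).$$
Thus $x<\varepsilon N$ for large $N$, as required.

**The short side.** Put $y_j=\min(N,\varepsilon N+j(1-2\varepsilon)N)$. We show by induction that, for some constant $C_j$, patient buyers join whenever $D\ge C_jr$ and $Y\le y_j-C_jr$. For $j=0$ this follows from (7), with $C_0=1$.

Assume it for $j$. Consider a buyer who, by joining, would produce a state $(x,y)$ with
$$x-y\ge C'r,\qquad y_j-C_jr\le y\le y_{j+1}-C'r,$$
where $C'$ is large. We work on $\Omega$. The constants in $O(r)$ below do not depend on $C'$.

Once a seller has joined, $X<\varepsilon N+1$ for the rest of the period. Then $Y\le\varepsilon N-r$, and all patient buyers join. So if a patient buyer takes at time $t$, no seller has joined yet, and $Y_t=y-B_t+O(r)$. The induction hypothesis then gives $B_t\le y-y_j+O(r)$. Adding the buyers of type $0$ who come after the last such time, or after time $0$ if there is none, we get
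$$B_N\le y-y_j+\varepsilon N+O(r).$$

Sellers join only when $X<\varepsilon N$. Since $x\ge y$, the number who have joined by time $N$ is at most
$$(\varepsilon N+1-x+B_N)^+\le(2\varepsilon N-y_j)^++O(r).$$
Therefore
$$S_{N-r}\ge N-(2\varepsilon N-y_j)^+-O(r)=y_{j+1}-O(r)\ge y$$
for $C'$ large. The buyer's expected wait is at most $N-r+O(1/N)<N$, so she joins. This completes the induction. Finally, $y_j=N$ after a number of steps that depends only on $\varepsilon$. ∎
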